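# A Memory and Complexity Dichotomy for Information-Theoretic Opacity in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information-theoretic opacity of a control policy in a Markov decision process (MDP) is the conditional entropy of a secret given the sensor readings of an informed observer. Memory is known to improve opacity. We show that the memory needed, and the cost of planning, are decided by one property of the sensor. Call a sensor noiseless if its distinct emission distributions have disjoint supports, and noisy otherwise. For a noiseless sensor, $N$ states and horizon $T$, a linear program yields an $\varepsilon$-optimal policy with $O(N\log(NT/\varepsilon))$ bits of memory. For *every* noisy sensor and every $\delta>0$, we construct stationary MDPs with $O(\log T)$ states in which a secret bit can be hidden almost perfectly, yet every policy with $T^{1-\delta}$ bits reveals it almost completely. Constantly many states suffice if transitions may vary with time. For every noisy sensor, distinguishing optimal opacity at least $0.9$ from at most $0.1$ is PSPACE-complete for time-varying MDPs with a fixed number of states. It is EXPSPACE-complete for stationary MDPs with a binary horizon. For noiseless sensors, these problems lie in P and EXPTIME, respectively.

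**Index Terms:** Computational complexity, finite-memory control, information theory and control, Markov processes, opacity.

## I. INTRODUCTION

A system is opaque when its observable behavior leaves an outsider uncertain about a secret. Shi, Udupa, Dorothy, Han and Fu [1], extending [2], measure this uncertainty in an MDP by the conditional entropy $H(Z|Y)$ of the secret $Z$ given the observations $Y$. The observer knows the model and the policy. The agent sees the states, but not what the sensors report. Their gradient method computes locally optimal Markov policies, and it extends to policies with a prescribed finite memory. They also give a two-step example in which memory increases opacity.

This leaves two basic questions. How much memory must be prescribed before the best policy is nearly optimal among all policies? And can the global optimum be computed efficiently, at least when the state space is small? In a partially observable MDP (POMDP), a belief vector summarizes the history, and discretizing it answers both questions. It is observed in [1] that the usual reduction to a POMDP does not apply to opacity. That observation does not exclude some other compact summary of the history.

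We answer both questions, in the worst case, for every finite sensor. If the agent can tell what the observer has learned, a discretized belief is enough. If any two distinct emission distributions overlap, the agent may need memory almost linear in the horizon. The table gives the results for a fixed accuracy and any fixed $\delta>0$.

| Resource and model | Noiseless sensor | Every noisy sensor |
|---|---|---|
| Memory: stationary, $O(\log T)$ states | $O(\log^2T)$ bits | more than $T^{1-\delta}$ bits |
| Memory: time-varying, $O(1)$ states | $O(\log T)$ bits | more than $T^{1-\delta}$ bits |
| Approximation: time-varying, $O(1)$ states | in P | PSPACE-complete |
| Approximation: stationary, binary $T$ | in EXPTIME | EXPSPACE-complete |

The last column is the main contribution. The exponent $1-\delta$ is essentially the best possible, since the entire history of these MDPs fits in $O(T\log\log T)$ bits. Below the memory bound, opacity falls from $1-o(1)$ to $o(1)$. The lower bounds use two actions and no task constraint. They hold for initial-state, last-state and language-based opacity, and they cover the false-negative sensors used in [1].

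The proofs turn sensor noise into an audit of the agent. Parity coding lets any noisy sensor imitate an observer who sees a few random positions of a run, and the agent does not know which. We arrange the run so that a memory error by the agent exposes the secret through *pairs* of positions. If the agent makes no error, at least *four* positions are needed to learn anything. Repetition amplifies the first effect while the second remains negligible. A small MDP can therefore force the agent to store a long string, or to serve as the tape of a Turing machine.

**Related work:** Examples in which finite memory beats Markov policies appear in [1] and, for covert planning, in [3]. Neither gives a lower bound that grows with the horizon. Belief-state dynamic programs for information leakage are developed in [4], [5], [6] under additional assumptions on the information structure, such as the controller knowing the released outputs. Our noiseless upper bound belongs to this line of work. It combines belief grids [7] with the splitting of beliefs due to Aumann and Maschler [8].

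Existing hardness results concern other objectives. They include disclosure probabilities [9], exact trace refinement over an unbounded horizon [10], comparison of labelled MDPs under memoryless policies [11], and the entropy of state distributions [12]. Like the classical PSPACE-hardness of POMDPs [13], they let the state space grow with the input. We know of no earlier classification by sensor, and of no earlier memory lower bound for opacity that is polynomial in the horizon while the state space stays bounded.

Several ideas in our construction come from cryptography and complexity theory. Weakening an eavesdropper by parity coding goes back to Wyner [14]. The usefulness of a sender's ignorance of channel noise underlies oblivious transfer from noisy channels [15], [16]. Distributions that agree on all small sets of coordinates are studied in [17]. Making an untrusted party hold the tape of a finite-state verifier is familiar from [18]. There the verifier has private coins and a private state, whereas our agent sees the whole state of the MDP. We also use the characterizations of PSPACE in [19] and [20].

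## II. PRELIMINARY AND PROBLEM FORMULATION

### A. Preliminaries

**Notation:** Logarithms have base 2, and $h_2$ is the binary entropy function. We write $\mathcal D(\mathcal X)$ for the distributions on a finite set $\mathcal X$, and $X_{[0:t]}=(X_0,\dots,X_t)$. A *sign* is an element of $\{-1,+1\}$. A *fresh* sign is uniform and independent of the past.

*The planning problem:* An MDP $M=\langle\mathcal S,\mathcal A,(P_t),\mu_0,R,\gamma\rangle$ has $N=|\mathcal S|$ states, finitely many actions, transition kernels $P_t(s'|s,a)$ and initial distribution $\mu_0$. It is *stationary* if $P_t$ does not depend on $t$, as in [1], and *time-varying* in general.

The agent P1 chooses actions by a randomized policy $\pi$ that may depend on the whole history of states and actions. Its value over the horizon $T$ is
$$V(\pi)=\mathbb E_\pi\Big[\sum_{t<T}\gamma^tR(S_t,A_t)+R_T(S_T)\Big].$$
The optional terminal reward $R_T$ can represent the optimal discounted return after time $T$.

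The observer P2 receives $Y=O_{[0:T]}$. Given the run, the observations are independent and $O_t\sim E(\cdot|S_t)$. P1 does not see them.

**Definition 1 (Sensor).** A *sensor* is a finite set $\mathcal E\subset\mathcal D(\mathcal O)$, where $\mathcal O$ is finite. An MDP *uses* $\mathcal E$ if $E(\cdot|s)\in\mathcal E$ for all $s$. The sensor is *noiseless* if its distinct members have disjoint supports, and *noisy* otherwise.

Many states may share an emission distribution, so a noiseless sensor need not reveal the state. Every deterministic observation function is noiseless.

**Definition 2 (Memory).** A policy has *$m$ bits of memory* if it can be implemented with a memory variable $\mathfrak m_t$ taking at most $2^m$ values, as follows. The initial memory depends on $S_0$. The action depends on $(t,S_t,\mathfrak m_t)$. The next memory depends on $(t,\mathfrak m_t,S_t,A_t,S_{t+1})$. All three rules may be randomized.

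The clock is free and the rules may be arbitrarily complicated. Lower bounds in this model therefore apply to the finite-memory policies of [1].

### B. Problem Statement

The secret $Z$ is a function of $S_T$. Initial-state and language-based secrets take this form once the state is augmented with $S_0$ or with an automaton state. Given a feasible threshold $\zeta$, let
$$H^\star=\max\{H(Z|Y;\pi):V(\pi)\ge\zeta\}.$$

In our lower bounds, $R$, $R_T$ and $\zeta$ are zero. There are two equally likely initial states, and every later state records which one occurred. This bit is at once an initial-state secret, a last-state secret and a language-based secret.

For a binary secret, the least error probability $P_E$ of a guess based on $Y$ satisfies
$$2P_E\le H(Z|Y)\le h_2(P_E).\tag{1}$$
The first inequality follows from $h_2(p)\ge2\min(p,1-p)$. The second is Fano's inequality.

**Problem 1 (Memory for opacity).** Given a sensor, determine how many bits a feasible policy needs in order to achieve opacity $H^\star-\varepsilon$.

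**Problem 2 (Gap opacity).** Fix a sensor with rational probabilities. Given an MDP that uses it, a horizon and a binary secret, with no task constraint, distinguish $H^\star\ge0.9$ from $H^\star\le0.1$.

All numerical inputs are rational. A time-varying MDP is given by listing its $T$ kernels.

## III. SYNTHESIZING OPACITY-ENFORCEMENT CONTROLLERS FOR NOISELESS SENSORS

We imagine giving P2 a little extra information at each step, so that its belief always lies on a grid. The grid point then serves as the memory of P1. Let $\mathcal G_K$ be the set of distributions on $\mathcal S$ whose entries are multiples of $1/K$.

**Lemma 1.** Let $S\sim b\in\mathcal D(\mathcal S)$. There is a random signal $G\in\mathcal G_K$, with support contained in that of $b$, such that $P(S=\cdot\,|G)=G$ and $I(S;G)\le(N\log e)/K$.

*Proof.* Partition $[0,K)$ into intervals of lengths $Kb(s)$. Draw $\omega$ uniformly from $[0,1)$, and let $KG(s)$ count the points of $\omega+\mathbb Z$ in the interval of $s$. This count has mean $Kb(s)$ and equals its floor or ceiling. Hence $\mathbb EG=b$ and $\operatorname{Var}G(s)\le b(s)/K$.

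Give $(S,G)$ the joint law $P(G=g)g(s)$. Bounding relative entropy by the $\chi^2$-divergence yields
$$I(S;G)=\mathbb E\,D_{\rm KL}(G\|b)\le\log e\sum_{s:\,b(s)>0}\frac{\operatorname{Var}G(s)}{b(s)}\le\frac{N\log e}{K}.\qquad\blacksquare$$

**Theorem 1.** Suppose the sensor is noiseless. Let $\varepsilon\in(0,1)$ and $K=\lceil3N(T+1)/\varepsilon\rceil$. Some policy with $N\log(K+1)$ bits of memory satisfies $V(\pi)\ge\zeta$ and $H(Z|Y;\pi)\ge H^\star-\varepsilon$. It can be computed in time polynomial in $(K+1)^N$ and the input size.

*Proof.* Call $E(\cdot|s)$ the *label* of $s$. An observation determines the label, and given the labels the observations are independent of the run. We may therefore take $O_t$ to be the label of $S_t$. Let $\mathcal G\subseteq\mathcal G_K$ consist of the grid points supported on states with a single label.

*Adding signals.* Run an optimal policy. At each time $t$, apply Lemma 1 to the law of $S_t$ given $(O_{[0:t]},G_{[0:t-1]})$, and draw $G_t$ from the resulting conditional law given $S_t$. The policy ignores these signals. Then $G_t\in\mathcal G$ determines $O_t$, and
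$$P(S_t=\cdot\mid G_{[0:t]})=G_t.\tag{2}$$
Given the state path and the earlier signals, $G_t$ depends only on $(S_t,O_{[0:t]},G_{[0:t-1]})$. The chain rule therefore gives
$$\begin{aligned}
H(Z|Y)-H(Z|G_{[0:T]})&\le I(S_{[0:T]};G_{[0:T]}|Y)\\
&\le\sum_{t=0}^TI(S_t;G_t\mid O_{[0:t]},G_{[0:t-1]})\le\varepsilon/2 .
\end{aligned}\tag{3}$$

*The linear program.* For $t<T$, introduce nonnegative variables $q_t(g,s,a,s',g')$ for the law of $(G_t,S_t,A_t,S_{t+1},G_{t+1})$. We denote marginals by omitting arguments. Impose the constraints
$$\begin{aligned}
&q_0(s)=\mu_0(s),\qquad q_0(g,s)=q_0(g)\,g(s),\\
&q_t(g,s,a,s')=q_t(g,s,a)\,P_t(s'|s,a),\\
&q_t(g,s',g')=q_t(g,g')\,g'(s').
\end{aligned}\tag{4}$$
Require also that the $(g,s)$-marginal of $q_{t+1}$ equal the $(g',s')$-marginal of $q_t$, and that the value be at least $\zeta$. Maximize $\sum_{g'}q_{T-1}(g')H_{g'}(Z)$, where $H_{g'}(Z)$ is the entropy of the secret when $S_T\sim g'$.

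The constraints and objective are linear. By (2) and (3), the process above is feasible and has objective at least $H^\star-\varepsilon/2$.

*Recovering a policy.* Given any feasible $q$, draw the initial memory $G_0$ from $q_0(g|s)$. Choose actions from $q_t(a|g,s)$, and update the memory by $q_t(g'|g,s,a,s')$. By induction, the five-tuple at time $t$ has law $q_t$, so the policy is feasible.

This policy also satisfies (2). The case $t=0$ is a constraint. If (2) holds at time $t$, the law of $S_t$ given $G_{[0:t]}$ is $G_t=q_t(\cdot|G_t)$. Thus $(S_{t+1},G_{t+1})$ has conditional law $q_t(s',g'|G_t)$, and the last line of (4) gives (2) at time $t+1$.

It follows that $G_{[0:T]}$ determines $Y$. Hence $H(Z|Y)\ge H(Z|G_{[0:T]})$, and the right side is the objective. Rounding the objective coefficients to within $\varepsilon/4$ loses at most a further $\varepsilon/2$. Finally, $|\mathcal G|\le(K+1)^N$. $\blacksquare$

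**Remark 1.** If P1 is told each observation, then $(S_t,O_t)$ is a state with a deterministic observation function. Theorem 1 then applies to any sensor, with $N|\mathcal O|$ in place of $N$. The lower bounds below are thus caused by P1 not knowing what P2 has seen.

## IV. AUDITING THE AGENT THROUGH A NOISY SENSOR

Fix a noisy sensor and two distinct members $e_1,e_2$ whose supports intersect. We use only these two emission distributions.

### A. Weak Observations from Parity Coding

A *pulse* with sign $s$ consists of two steps. They emit from $(e_1,e_2)$ if $s=+1$ and from $(e_2,e_1)$ if $s=-1$. Let $W_s$ be the law of the resulting pair of observations. Define
$$\nu_0=\frac{W_++W_-}{2},\qquad\lambda=\frac{W_+-W_-}{W_++W_-},\qquad\kappa_0=\mathbb E_{\nu_0}\lambda^2,$$
where $\lambda$ is defined on the support of $\nu_0$. Then $W_s=\nu_0(1+s\lambda)$.

Since $e_1\ne e_2$, we have $\kappa_0>0$. If $o$ lies in both supports, then $(o,o)$ has positive mass and $\lambda(o,o)=0$. Hence $\kappa_0<1$. This is the only place where noisiness is used.

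A *cell* $c$ with *value* $x_c\in\{-1,+1\}$ and *strength* $\kappa_c=\kappa_0^{\,j}$ consists of $j\ge1$ pulses. The first $j-1$ signs are fresh, and the last makes their product equal to $x_c$. The MDP needs to store only a running product. Let $\nu_c=\nu_0^{\otimes j}$, and let $\Lambda_c$ be the product of the $j$ observed values of $\lambda$.

**Lemma 2.**

(a) Given the state path, the observations of different cells are independent, and
$$\mathbb E[\Lambda_c|\text{path}]=\kappa_cx_c,\qquad\mathbb E[\Lambda_c^2|\text{path}]=\kappa_c.$$

(b) Averaged over its fresh signs, a cell with value $x_c$ has observation law $\nu_c(1+x_c\Lambda_c)$. Under $\nu_c$, the variable $\Lambda_c$ has mean $0$ and second moment $\kappa_c$.

*Proof.* Swapping the two observations of a pulse preserves $\nu_0$ and negates $\lambda$. Thus $\mathbb E_{\nu_0}\lambda=\mathbb E_{\nu_0}\lambda^3=0$. It follows that $\mathbb E_{W_s}\lambda=s\kappa_0$ and $\mathbb E_{W_s}\lambda^2=\kappa_0$. Taking products proves (a) and the moment claims in (b).

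For the law in (b), expand $\prod_l(1+s_l\lambda_l)$ and average over sign vectors with product $x_c$. Only the empty and the full monomial survive. $\blacksquare$

Part (a) holds on each path. P1 therefore gains no control over these moments by seeing the signs of the pulses.

**Example 1.** In the grid world of [1], a state outside all sensor ranges emits the null observation. A state inside a range is detected with probability $0.7$. For these two emissions, a pulse reveals its sign with probability $\kappa_0=0.7$ and otherwise reveals nothing. A cell reveals its value with probability $\kappa_c$, and P1 never learns whether this happened.

### B. Audited Markov Decision Processes

Fix a rooted tree, possibly infinite, with root $0$ and parent map $p$. Each non-root node $i$ has a color $h(i)\in\{1,\dots,k\}$, and siblings have different colors. It also has a strength $\kappa_i$, a power of $\kappa_0$ that depends only on its color.

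**Definition 3 (Audited MDP).** The initial state determines a fair secret bit $Z$, which all later states record. From time 1 on, the MDP runs in *frames* of $f$ steps, grouped into *blocks*. A frame is a *write* of a node, a *read* of a node, or a *separator*. The list of frames of a block is its *layout*.

1. Within a block, no node is written twice or read twice. Let $U$ and $V$ be the sets of written and read nodes. They exclude the root, and both $U\cup\{0\}$ and $V\cup\{0\}$ are closed under $p$.

2. Layouts are independent and identically distributed. They are generated by a component of the state that is unaffected by the actions and the other components. The sequence of frame *types* (write or read with its color, or separator) determines the layouts.

3. Each block begins by drawing fresh *masks* $r_0,\dots,r_k$, a fresh sign $u_0=v_0$, and a fair coin that declares the block *live* or a *decoy*.

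4. Writing $i$ produces a sign $u_i$, and reading $i$ produces a sign $v_i$. Each application specifies how these signs are chosen.

5. Writing $i$ emits two cells $\alpha_i,\beta_i$, and reading $i$ emits two cells $\alpha_i',\beta_i'$. All have strength $\kappa_i$. In a decoy block their values are fresh. In a live block their values are as follows.

| | $\alpha_i$ | $\beta_i$ | $\alpha_i'$ | $\beta_i'$ |
|---|---|---|---|---|
| $Z=0$ | $r_0u_i$ | $r_{h(i)}u_i$ | $r_0v_i$ | $r_{h(i)}v_i$ |
| $Z=1$ | $r_0u_i$ | $r_{h(i)}u_{p(i)}$ | $r_0v_i$ | $r_{h(i)}v_{p(i)}$ |

Every frame starts with a *header*: a binary code for its type, with each sign repeated in $O(\log T)$ pulses. Steps outside headers and cells emit from $e_1$.

Because $W_+\ne W_-$, the error in decoding a repeated sign decreases exponentially with the number of repetitions. We choose this number so that P2 decodes all headers completed by time $T$, except with probability $1/T$. All strengths below are at least $\kappa_0/T$. Thus any $f\ge C_1\log T$ is long enough, where $C_1$ depends only on the sensor and $k$.

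The *error count* $D$ of a live block is the number of $i\in U\cap V$ with $u_i\ne v_i$. For a decoy block, set $D=0$.

For $i\in U\cap V$, let $w_i$ count the descendants of $i$ in $U\cap V$, including $i$ itself. Three functions of the layout govern the analysis:
$$\sigma_1=\sum_{i\in U\cup V}\kappa_i,\qquad\sigma_2=\sum_{i\in U\cup V}\kappa_i^2,\qquad\tau=\sum_{i\in U\cap V}\frac{w_i^2}{\kappa_i^2}.$$

### C. Leakage of a Faithful Policy

**Definition 4.** A policy is *faithful* if it always achieves $u_i=v_i$ on $U\cap V$, and the following conditions hold given the layouts. Write $u_i=v_i$ for $i\in V\setminus U$, and let $\mathbf u=(u_i)_{i\in U\cup V\cup\{0\}}$.

1. The vectors $\mathbf u$ of different blocks, the secret, the masks, the decoy coins and the fresh signs used in cells are mutually independent.
2. The entries of each $\mathbf u$ are uniform and pairwise independent.

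**Lemma 3.** Fix the layouts and a faithful policy. The mutual information between $Z$ and the observations of one block is at most $(4\sigma_1)^4$. If the entries of $\mathbf u$ are mutually independent, it is also at most $16(k+1)^2\sigma_2^2$.

*Proof.* Given the layout, only the cells carry information. Let $\nu=\bigotimes_c\nu_c$. For a set $J$ of cells, write $\Lambda_J=\prod_{c\in J}\Lambda_c$ and $\kappa_J=\prod_{c\in J}\kappa_c$, and put
$$\phi_z(J)=\mathbb E\Big[\prod_{c\in J}x_c\ \Big|\ Z=z,\ \text{live}\Big].$$
By Lemma 2(b), a live block has observation law $Q_z=\nu\sum_J\phi_z(J)\Lambda_J$, and a decoy has law $\nu$. Given $Z=z$, the block therefore has law $\bar Q_z=(Q_z+\nu)/2$.

The functions $\Lambda_J$ are orthogonal under $\nu$, with squared norms $\kappa_J$. Using $1-h_2((1+d)/2)\le d^2$ and $\bar Q_0+\bar Q_1\ge\nu$, we bound the mutual information $I$ by
$$I\le\sum_y\frac{(\bar Q_0-\bar Q_1)^2}{2(\bar Q_0+\bar Q_1)}\le\frac18\sum_y\frac{(Q_0-Q_1)^2}{\nu}=\frac18\sum_J\big(\phi_0(J)-\phi_1(J)\big)^2\kappa_J.\tag{5}$$

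We claim that $\phi_0(J)=\phi_1(J)$ whenever $|J|\le3$. Each cell value contains exactly one mask. Both moments therefore vanish if $|J|$ is odd, or if $J$ is a pair with different masks.

Consider a pair with the same mask. If the cells belong to the same node, their values agree and both moments equal $1$. If they belong to different nodes, they contain different entries of $\mathbf u$ under either secret. For $Z=1$, this uses the fact that distinct nodes of the same color have distinct parents. Both moments then vanish by pairwise independence. This proves the claim.

There are at most four cells per node. If $4\sigma_1\le1$, then (5) gives
$$I\le\frac12\sum_{j\ge4}\frac{(4\sigma_1)^j}{j!}\le(4\sigma_1)^4.$$
Otherwise the first bound follows from $I\le1$.

Now suppose the entries of $\mathbf u$ are mutually independent. Then $\phi_z(J)\in\{0,1\}$, so $(\phi_0-\phi_1)^2\le\phi_0+\phi_1$. Fix $z$, and group the cells by the entry of $\mathbf u$ they contain. A node has at most $k$ children, so each group has at most $2k+2$ cells.

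The sum of $\kappa_c\kappa_{c'}$ over unordered pairs within groups is consequently at most
$$(k+1)\sum_c\kappa_c^2\le\rho:=4(k+1)\sigma_2.$$
If $\phi_z(J)=1$, then $J$ meets every group in an even number of cells, so it is a disjoint union of such pairs. The sets of this kind with $2j$ cells have total weight $\sum\kappa_J\le\rho^j/j!$.

For $\rho\le1$, (5) now gives $I\le\frac14\sum_{j\ge2}\rho^j/j!\le\rho^2$. For $\rho>1$ the bound is trivial. $\blacksquare$

### D. Detecting the Errors of an Arbitrary Policy

Knowing the layout of a block, P2 can compute the score
$$F=\sum_{i\in U\cap V}\frac{w_i}{\kappa_i^2}\big(\Lambda_{\beta_i}\Lambda_{\beta_i'}-\Lambda_{\alpha_i}\Lambda_{\alpha_i'}\big).$$
A subscript $b$ refers to block $b$. When necessary, we extend a policy past time $T$ without enlarging its memory.

**Lemma 4.** Fix any policy, and condition on $Z$ and the layouts. The variables $\xi_b=F_b-2ZD_b$ are martingale differences, and $\mathbb E\xi_b^2\le2\tau_b$.

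*Proof.* Condition also on everything that occurred before block $b$, and on its decoy coin.

In a decoy block, the cells have law $\nu$ under every policy. The products $\Lambda_c\Lambda_{c'}$ in $F_b$ are independent and centered, with second moment $\kappa_i^2$. So $\xi_b=F_b$ has mean $0$ and second moment $2\tau_b$.

In a live block, condition further on its state path. By Lemma 2(a), the products are independent, with mean $\kappa_i^2x_cx_{c'}$ and second moment $\kappa_i^2$. Thus $F_b$ has variance at most $2\tau_b$.

The masks cancel in each product $x_cx_{c'}$. If $Z=0$, the two products of each node have equal means, so $F_b$ has mean $0$. If $Z=1$, its mean is
$$\sum_{i\in U\cap V}w_i\big(u_{p(i)}v_{p(i)}-u_iv_i\big)=\sum_{j\in U\cap V}\big(u_0v_0-u_jv_j\big)=2D_b.$$
The first equality telescopes along the path from the root to each $j$. The second uses $u_0v_0=1$. In all cases, $\xi_b$ has conditional mean $0$ and conditional second moment at most $2\tau_b$. $\blacksquare$

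**Proposition 1.** Consider audited MDPs in which the number of frames per block has mean $\ell$ and second moment $O(\ell^2)$. Let $B$ be an integer with $2B\ell f\le T\le3B\ell f$.

(a) A faithful policy satisfies
$$H(Z|Y)\ge1-4B\,\mathbb E\eta-O(1/B),$$
where $\eta$ is any bound from Lemma 3 that applies to it.

(b) For every policy and every $\Delta>0$,
$$P_E\le P\Big(\sum_{b\le B}D_b<\Delta\Big)+\frac{2B\,\mathbb E\tau}{\Delta^2}+O(1/B).$$

*Proof.* By Chebyshev's inequality, except with probability $O(1/B)$, the first $B$ blocks finish by time $T$ and the first $4B$ blocks cover the horizon.

For (a), the layouts are independent of $Z$, so $I(Z;Y)\le I(Z;Y|\text{layouts})$. Given the layouts and $Z$, the observations of different blocks are independent. The information in the first $4B$ blocks is therefore at most the sum of their individual informations. Apply Lemma 3, and bound the information by $1$ on the exceptional layouts.

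For (b), P2 decodes the headers and guesses $Z=1$ exactly when $\sum_{b\le B}F_b\ge\Delta$. Suppose the first $B$ blocks are complete and correctly decoded, and that $\sum_{b\le B}D_b\ge\Delta$. A wrong guess then requires $|\sum_{b\le B}\xi_b|\ge\Delta$. By Lemma 4 and Chebyshev's inequality, this has probability at most $2B\,\mathbb E\tau/\Delta^2$. $\blacksquare$

## V. MEMORY LOWER BOUND FOR OPACITY-ENFORCEMENT CONTROLLERS

We now write random signs and ask P1 to read them back. To approach the exponent $1$, the tree must be shallow and yet traversable with few registers. We use a tree generated by a random odometer.

**Theorem 2.** Let $\mathcal E$ be any noisy sensor and let $\delta\in(0,1)$. There are constants $C,c>0$ with the following property. For every sufficiently large $T$, there is a stationary MDP using $\mathcal E$, with two actions and at most $C\log T$ states, in which:

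1. some policy achieves $H(Z|Y)\ge1-T^{-c}$;
2. every policy with at most $T^{1-\delta}$ bits of memory has $H(Z|Y)\le T^{-c}$.

The same holds for a time-varying MDP with at most $C$ states.

*Proof.* Set $k=\lceil7/\delta\rceil$ and $f=\lceil C_1\log T\rceil$. Let $n$ be the largest integer with $4fn^{k+7}\le T$, and put $B=n^7$. Implied constants depend only on the sensor and $k$.

*1) The tree and the layouts.* The nodes are the vectors $d\in\{0,1,2,\dots\}^k$, and the root is the zero vector. The color of $d\ne0$ is the index of its last nonzero coordinate. Its parent is obtained by decreasing that coordinate by one. Siblings have different colors.

A *phase* starts at the root. In each frame, it independently draws $h\in\{0,\dots,k\}$ with
$$P(h\le j)=n^{j-k},\qquad j=0,\dots,k.$$
If $h=0$, the frame is a separator and the phase ends. Otherwise the phase moves from its current node $d$ to
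$$(d_1,\dots,d_{h-1},d_h+1,0,\dots,0).$$
Nodes are thus visited in increasing lexicographic order. The parent of the new node is the most recently visited node of color at most $h$, or the root if there is none.

A block consists of two independent phases. The first writes the nodes it visits, using fresh signs $u_i$. The second reads the nodes it visits, and $v_i\in\{-1,+1\}$ is the action of P1 at the end of the header. Nodes of color $h$ have the largest strength satisfying $\kappa^2\le n^{-h-4}$. In particular, $\kappa^2=\Theta(n^{-h-4})$.

The length of a phase is geometric with mean $n^k$. Hence $\ell=2n^k$, and the hypotheses of Proposition 1 hold for large $T$.

*2) The number of states.* The MDP does not store $d$. It keeps $k$ one-bit registers, set to $u_0$ at the start of each phase. For a new node of color $h$, register $h$ contains the sign of its parent. After the frame, the new sign is copied into registers $h,\dots,k$.

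The state also holds the secret, the masks, $u_0$, the decoy coin, the phase, the frame type and a constant number of bits for the current frame. Its only remaining component is the position within the frame. This gives $O(f)$ states. In a time-varying MDP, the clock supplies that position and $O(1)$ states suffice.

*3) Estimates for the layouts.* The number of nodes of color $h$ in a phase is geometric, with mean at most $n^h$ and second moment $O(n^{2h})$. Therefore
$$\mathbb E\sigma_2^2=O(n^{-8}).\tag{6}$$

Consider a written node $i$ of color $h$. All its written descendants are visited before the next draw smaller than $h$. So $w_i$ is at most a geometric variable with mean $n^{k-h+1}$, independent of the draws up to the visit of $i$. Summing over nodes gives
$$\mathbb E\tau=O\Big(\sum_{h=1}^kn^h\cdot n^{2(k-h+1)}\cdot n^{h+4}\Big)=O(n^{2k+6}).\tag{7}$$

Once its parent is visited, a node of color $h$ is visited exactly when the next draw that is at most $h$ equals $h$. This has probability $1-1/n$. A phase thus visits $d$ with probability $(1-1/n)^{d_1+\dots+d_k}$. Since the two phases are independent,
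$$\mathbb E|U\cap V|=\big(1-(1-1/n)^2\big)^{-k}-1\ge(n/2)^k-1.\tag{8}$$

*4) A nearly opaque policy.* P1 reconstructs the nodes from the history. It plays $v_i=u_i$ when $i\in U$, and a fresh sign otherwise. This policy is faithful, and the entries of $\mathbf u$ are mutually independent. Proposition 1(a) and (6) give
$$H(Z|Y)\ge1-O(Bn^{-8})-O(1/B)=1-O(1/n).$$

*5) Policies with limited memory.* Consider a policy with $m\le T^{1-\delta}$ bits. Put $L=(n/2)^k/8$. Let $X_b=|U\cap V|$ if block $b$ is live, and $X_b=0$ otherwise.

The $X_b$ are independent and identically distributed. By (8) their mean is at least $3L$ for large $n$, and their second moment is $O(L^2)$. Hence
$$P\Big(\sum_{b\le B}X_b<2BL\Big)=O(1/B).\tag{9}$$

Condition on the layouts, on the history before block $b$, and on that block being live. Suppose $X_b\ge L$. The written signs are independent and uniform. The read signs depend on them only through the state and the memory at the end of the first phase. This pair has at most $N2^m$ values.

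Fix one value of the pair. Draw $v$ from the corresponding law, independently of $u$. By Hoeffding's inequality, the probability of fewer than $X_b/4$ disagreements on $U\cap V$ is at most $e^{-X_b/8}$. The conditional probability of reaching this pair given $u$ is at most $1$. Summing over the pairs therefore gives
$$P(D_b<X_b/4)\le N2^me^{-L/8}.\tag{10}$$

We have $T=O(n^{k+7}\log n)$ and $(k+7)(1-\delta)\le k-7\delta$. Thus $m=o(L)$. By (10) and a union bound, with probability $1-O(1/B)$ every block $b\le B$ satisfies $D_b\ge(X_b-L)/4$. Blocks with $X_b<L$ satisfy this inequality automatically.

Together with (9), this shows that $\sum_{b\le B}D_b\ge\Delta:=BL/4$ with probability $1-O(1/B)$. Proposition 1(b) and (7) now yield
$$P_E=O\Big(\frac{n^{2k+6}}{BL^2}\Big)+O(1/B)=O(1/n).$$
By (1), $H(Z|Y)=O((\log n)/n)$. Both claims follow with any $c<1/(k+7)$. $\blacksquare$

**Remark 2.** The factor $\log T$ in the state count comes only from working with a fixed sensor. Suppose false-negative sensors may have detection probabilities that depend on $T$. As in Example 1, each cell can then be a single pulse with detection probability $\kappa_i$, and headers can use detection probability $1$. Frames have constant length. The same proof gives a *stationary* MDP with a constant number of states.

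## VI. COMPLEXITY OF SYNTHESIZING MAXIMALLY OPAQUE CONTROLLERS

### A. Interactive Proofs

We use two published results.

*Shamir [19].* Every language in PSPACE has a polynomial-time interactive verifier with public coins and the following guarantees. On a member of the language, some prover is accepted with probability $1$. On a non-member, every prover is rejected with probability at least $1/2$. By padding, every language in EXPSPACE has such a verifier running in time $2^{\mathrm{poly}}$.

*Gutoski and Wu [20].* Suppose a randomized polynomial-time referee first interacts privately with a player who wants acceptance. It then interacts privately with a player who wants rejection, and decides. The value of this zero-sum game can be approximated to any fixed additive accuracy in polynomial space.

### B. Reduction: From Interactive Proofs to Opacity

**Theorem 3.** There is an absolute constant $N_0$ such that, for every noisy sensor with rational probabilities, Problem 2 is:

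1. PSPACE-complete for time-varying MDPs with at most $N_0$ states and two actions;
2. EXPSPACE-complete for stationary MDPs with two actions and a horizon written in binary.

For every noiseless sensor with rational probabilities, these problems are in P and EXPTIME, respectively.

*Proof.* The noiseless claims follow from the linear program of Theorem 1. Its optimum is within $\varepsilon$ of $H^\star$.

*1) Membership.* A referee simulates the MDP, with negligible sampling error. The first player sees the states and chooses the actions. The referee samples $Y$ privately, sends it to the second player, and accepts if that player guesses $Z$ incorrectly.

If $H^\star\ge0.9$, then (1) shows that some policy forces an error probability above $0.3$. If $H^\star\le0.1$, every policy admits a guess with error at most $0.05$. Every mixture of deterministic policies is equivalent to a randomized history-dependent policy, so the value of the game is then at most $0.05$.

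By [20], the time-varying problem is in PSPACE. Unrolling a binary horizon increases the input size at most exponentially, which gives membership in EXPSPACE.

*2) A queue held by the agent.* Fix a language complete for PSPACE in the first case, and for EXPSPACE in the second. Model its verifier as a Turing machine with one one-way infinite tape. At each step, the machine receives one public coin and one bit from the prover.

On input $\mathsf x$, let the machine halt within $n$ steps and use at most $n$ cells. We take $n\ge|\mathsf x|$ and larger than a suitable constant. It is polynomial in $|\mathsf x|$ in the first case and exponential in the second.

Each block simulates the verifier using a first-in, first-out queue. It first enqueues $n_1$ symbols, namely $\mathsf x$ followed by blanks, with the head position marked. It then performs $n_2$ rounds and ends with a separator. Each round dequeues one symbol and enqueues one.

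The finite control keeps a one-symbol buffer, initially an end marker. During a round it holds two adjacent tape cells and may update both. As the tape circulates, it simulates each machine step within $4n_1$ rounds. For that step, it draws a fresh coin and takes the prover's bit from an action of P1. If the head reaches the end marker, the simulation idles without rejecting. Rounds continue after the simulation halts or idles.

The MDP does not store the queue. Encode each symbol by a constant number of data signs. To enqueue a data sign, the MDP writes three signs that are uniform subject to having that product. To dequeue a data sign, it reads three signs supplied by P1 and multiplies them. There is one exception: after the simulated verifier rejects, all remaining reads in the block return fresh signs.

The tree is the path $0,1,2,\dots$, so $k=1$. The $i$th sign written is $u_i$, and the $i$th sign read is $v_i$. The queue thus operates correctly as long as $v_i=u_i$. To emit the cells, the MDP needs to remember only the previous sign of each kind.

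In the time-varying case, take $n_1=n$ and $n_2=12n^2+1$. In the stationary case, let $n_1-|\mathsf x|$ and $n_2$ be independent geometric variables with means $n$ and $n^2$. Call a layout *large* if $n\le n_1\le3n$ and $n_2>12n^2$. In both cases, this event has probability bounded below by a positive constant.

*3) Parameters.* Put $L=n^2$. The number of frames per block has mean $\ell=\Theta(L)$ and fourth moment $O(L^4)$. Give every node the largest strength $\kappa\le L^{-5}$. Set $B=L^{14}$ and $T=2B\ell f$, with $f=\Theta(\log L)$ sufficiently large.

Since $V\subseteq U$, we have $\sigma_1=|U|\kappa$ and $\tau\le|U|^3/\kappa^2$. Hence
$$\mathbb E\sigma_1^4=O(L^{-16}),\qquad\mathbb E\tau=O(L^{13}).\tag{11}$$

In the time-varying case, $T$ is polynomial in $|\mathsf x|$. The kernels supply the input symbols and all counters, so the number of states is an absolute constant.

In the stationary case, the counters for the input position and the frame position give $O((|\mathsf x|+1)f)$ states. The horizon and the transition probabilities have polynomial bit length. Both reductions therefore take polynomial time.

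*4) Members of the language.* P1 returns every sign correctly and plays a deterministic prover that is always accepted. The simulation never rejects.

Given the layout, the data signs depend only on the verifier's coins. Given the data signs, the triples are independent, and the three signs within a triple are uniform and pairwise independent. The policy is therefore faithful. Proposition 1(a) and (11) give
$$H^\star\ge1-O(L^{-2})\ge0.9.$$

*5) Non-members.* Fix any policy. Condition on the history before a block, and on that block being live with a given large layout.

Until the first incorrect read, the simulation is a true run of the verifier. The policy defines a prover for this run. That prover simulates P1 and all other randomness of the MDP, and continues arbitrarily after an incorrect read.

By soundness, with probability at least $1/2$, either a read is incorrect or the verifier rejects within $12n^2$ rounds. After a rejection, the next read is incorrect with probability $1/2$. The block therefore has $D\ge1$ with conditional probability at least $1/4$.

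It follows that $P(D_b\ge1\mid\text{earlier blocks})\ge p_0$ for a constant $p_0>0$. By Azuma's inequality, $\sum_{b\le B}D_b\ge\Delta:=p_0B/2$ except with probability $e^{-\Omega(B)}$. Proposition 1(b) and (11) give
$$P_E=O(L^{13}/B)=O(1/L).$$
This bound holds for every policy, so (1) gives $H^\star\le0.1$. $\blacksquare$

**Remark 3.** Consider time-varying MDPs with any fixed noisy sensor. Unless $\mathrm P=\mathrm{PSPACE}$, no algorithm approximates optimal opacity to within $0.3$ in polynomial time for each fixed number of states. Theorem 2 gives an unconditional obstruction to compact controllers. A controller that stores a statistic whose dimension depends only on $N$, with polylogarithmic precision, can lose almost the entire secret.

## VII. CONCLUSION

The worst-case cost of information-theoretic opacity is determined by whether distinct emission distributions overlap. If they do not, a rounded belief is a sufficient memory, and a linear program finds a nearly optimal policy that meets the task constraint exactly. If they do, nearly linear memory can be necessary. Approximation is then PSPACE-complete even for time-varying MDPs with a fixed number of states. The difficulty of applying belief-state methods noted in [1] is thus inherent in the problem.

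The hard MDPs depend on the horizon, through their frame length and transition probabilities. It remains open how fast the required memory can grow at constant accuracy in one fixed stationary MDP. It would also be useful to find conditions on the dynamics that restore small memory when the sensor is noisy.
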